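\documentclass{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\title{The green transition of firms revisited: A short proof of the nine scenarios, a correction, and the instability of inner equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Radi and Westerhoff model two firms that choose between a green and a brown technology under an exponential replicator dynamics with adjustment costs. Their main result sorts the equilibria into nine scenarios. We give a short proof, based on writing the change in a firm's state as an inflow minus an outflow. As they do, we assume a positive intensity of choice and nonnegative adjustment costs that are not both zero, and we leave ties between scenarios unclassified. Two assertions in the 2024 preprint need correcting: the edge equilibria of Scenarios 2 and 6 are called saddles, but they can be repellors. We give the exact conditions and counterexamples, and we prove every other assertion of the classification as stated. The same argument shows that all inner equilibria are unstable, which the preprint conjectures.
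\end{abstract}

\section{Introduction}

A firm may keep a polluting technology even when a clean one would earn more, because changing technology is costly. \citet{RW2024} study this obstacle to the green transition in an evolutionary model with two firms. Their central result, Proposition 3, identifies nine scenarios and describes the equilibria of each. Their policy analysis consists largely of comparing these scenarios.

In this paper, we derive the classification from one elementary lemma. The argument has two stages. First, we freeze the competitor and find the fixed points of a single firm's updating rule, together with its slope at each of them. Second, we note that these slopes are the diagonal entries of the Jacobian matrix of the full model. On the boundary of the state space this matrix is triangular, so the slopes are its eigenvalues. At an inner equilibrium both slopes exceed one, so the trace exceeds two. No off-diagonal entry has to be evaluated.

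We assume throughout that the intensity of choice is positive and that the adjustment costs are nonnegative and not both zero. We obtain three results.

First, the classification holds as stated, with one exception. In Scenarios 2 and 6, the edge equilibria are always unstable but need not be saddles. The original wording is false on this point and so cannot be proved. We replace it with a necessary and sufficient condition.

Second, every inner equilibrium is unstable, whether or not the two firms behave alike in it. The original proposition asserts only that an unstable symmetric one exists in four of the scenarios.

Third, in Scenarios 5 and 9 all interior trajectories converge to the brown and the green outcome, respectively.

Section \ref{Lit} relates the argument to earlier work, and Section \ref{Setup} recalls the model. Section \ref{Dyn} states and discusses the results, and Section \ref{Conc} concludes. The lemma is in Appendix \ref{AppA} and the proofs are in Appendix \ref{AppB}.

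\section{Related literature}\label{Lit}

The model and the nine scenarios are due to \citet{RW2024}, who generalize the exponential replicator dynamics, see \citet{HS2003}. A revised version has been published as \citet{RW2025}. We have not been able to consult its full text. All numbering, and all our remarks on what is proved, misstated or left open, therefore refer to the 2024 preprint.

The original proof draws on a lemma with twenty items, which in turn uses a separate global analysis of a one-dimensional model. It locates the edge equilibria through a case discussion of signs and computes the full Jacobian matrix. It then transfers instability from the one-dimensional model to the edges, uses a topological argument on the diagonal, and reduces sixteen sign patterns to nine.

Several of our ingredients already appear there: the equilibrium condition as a balance of two flows, the triangular Jacobian matrices on the boundary, and the eigenvalues at the vertices and transverse to the edges. Our simplification is to use the balance of flows as a formula for the map itself, and to differentiate that formula. This gives directly a slope greater than one at any mixed fixed point, which settles the edges and the interior together. We use none of the original results.

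Two further ideas are classical. Factoring out $x(1-x)$ and reading off transverse eigenvalues is standard for replicator equations. So is using the trace to show that a mixed equilibrium of two interacting populations cannot be a sink. See \citet{EA1983} and \citet{HS1998}. For the continuous-time replicator dynamics of a bimatrix game, this trace is zero. Here, adjustment costs push it strictly above its neutral discrete-time value of two.

\section{Model setup}\label{Setup}

Let $x$ and $y$ be the probabilities that firms 1 and 2 use the green technology. A firm with technology $X\in\{G,B\}$ earns $\Pi^{XY}$ when its competitor has technology $Y$. Switching to green costs $C^G$, switching to brown costs $C^B$, and $\beta$ is the intensity of choice. Our standing assumption is
\begin{equation}\label{Ass}
\beta>0,\qquad C^G,C^B\ge 0,\qquad C^G+C^B>0.
\end{equation}
The profits may be any real numbers. Against a competitor in state $y$, the expected advantage of brown over green production is
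\[
d(y)=(1-y)\left(\Pi^{BB}-\Pi^{GB}\right)+y\left(\Pi^{BG}-\Pi^{GG}\right).
\]
This is the function $ay+b$ of \citet{RW2024}. We do not need their assumption $a\neq0$. Set
\[
p(y)=e^{\beta\left(d(y)+C^G\right)},\qquad q(y)=e^{\beta\left(C^B-d(y)\right)}.
\]
Their model (16) is the map $T(x,y)=\left(f(x,y),f(y,x)\right)$ on $\mathcal D=[0,1]^2$, where
\begin{equation}\label{Model}
f(x,y)=x\,\frac{x}{x+(1-x)/q(y)}+(1-x)\,\frac{x}{x+(1-x)\,p(y)}.
\end{equation}
The denominators are positive on $\mathcal D$, so $T$ is smooth near $\mathcal D$. Since $f$ is a weighted average of two numbers in $[0,1]$, the box $\mathcal D$ is invariant.

We denote the vertices by $\eta_{ij}=(i,j)$. An \emph{edge} equilibrium is a boundary equilibrium other than a vertex, and an \emph{inner} equilibrium is one in $(0,1)^2$. An equilibrium is a \emph{sink} if both eigenvalues of its Jacobian matrix have modulus below one. It is a \emph{repellor} if both have modulus above one, and a \emph{saddle} if there is one of each kind.

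The only result on dynamical systems that we use is the linearization principle, see, e.g., \citet{LaSalle1986}. It states that a fixed point of a $C^1$ map is locally asymptotically stable if all its eigenvalues have modulus below one, and unstable if some eigenvalue has modulus above one.

\section{Dynamics of the model}\label{Dyn}

\subsection{The nine scenarios}

The adjustment costs divide the values of $d$ into a low, a middle and a high range:
\[
L=\left(-\infty,-C^G\right),\qquad M=\left(-C^G,C^B\right),\qquad H=\left(C^B,+\infty\right).
\]
In $L$ it pays to switch to green, in $H$ it pays to switch to brown, and in $M$ neither switch covers its cost. The original scenarios are defined by the following four inequalities and their strict reversals:
\[
\begin{array}{ll}
\Pi^{BB}>\Pi^{GB}-C^G\iff d(0)>-C^G,\qquad & \Pi^{GG}>\Pi^{BG}-C^B\iff d(1)<C^B,\\[3pt]
\Pi^{BG}>\Pi^{GG}-C^G\iff d(1)>-C^G, & \Pi^{GB}>\Pi^{BB}-C^B\iff d(0)<C^B.
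\end{array}
\]
A scenario is thus a choice of one range for $d(0)$ and one for $d(1)$, which explains why there are nine. We keep the original numbering. When $d(y)\in M$, put
\[
\xi(y)=\frac{p(y)-1}{p(y)+q(y)-2}.
\]
The numbers $\eta^*$ and $\eta^+$ of the original paper are $\eta^*=\xi(0)$ and $\eta^+=\xi(1)$.

\begin{proposition}\label{Main}
Assume \eqref{Ass}.
\begin{itemize}
\item[(1)] Every equilibrium other than a vertex is unstable.
\item[(2)] If $d(0),d(1)\notin\{-C^G,C^B\}$, exactly one of the following scenarios occurs. The table lists all boundary equilibria, and a dash means that the pair does not exist.
\begin{center}
\begin{tabular}{c|cc|ccc|cc}
Scenario & $d(0)$ & $d(1)$ & $\eta_{00}$ & $\eta_{11}$ & $\eta_{10},\eta_{01}$ & $(0,\eta^*),(\eta^*,0)$ & $(1,\eta^+),(\eta^+,1)$\\ \hline
1 & $M$ & $M$ & sink & sink & sinks & saddles & saddles\\
2 & $H$ & $M$ & sink & sink & saddles & -- & see (3)\\
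3 & $H$ & $L$ & sink & sink & repellors & -- & --\\
4 & $M$ & $H$ & sink & repellor & sinks & saddles & --\\
5 & $H$ & $H$ & sink & repellor & saddles & -- & --\\
6 & $M$ & $L$ & sink & sink & saddles & see (3) & --\\
7 & $L$ & $M$ & repellor & sink & sinks & -- & saddles\\
8 & $L$ & $H$ & repellor & repellor & sinks & -- & --\\
9 & $L$ & $L$ & repellor & sink & saddles & -- & --
\end{tabular}
\end{center}
\item[(3)] In Scenario 2, the two edge equilibria are saddles if $d(\eta^+)<C^B$ and repellors if $d(\eta^+)>C^B$. In Scenario 6, they are saddles if $d(\eta^*)>-C^G$ and repellors if $d(\eta^*)<-C^G$. In either case of equality, one eigenvalue equals one and the other exceeds one.
\item[(4)] In Scenarios 1, 2, 3, 6 and 8, there is at least one inner equilibrium $(\bar\eta,\bar\eta)$, and it is unstable.
\end{itemize}
\end{proposition}

Parts (2) and (4) contain all of Proposition 3 of \citet{RW2024}, apart from the two cells marked ``see (3)'', where the original says ``saddles''. Part (1) answers the question, left open in their Appendix A, of whether an inner equilibrium can be stable.

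\subsection{The edge equilibria of Scenarios 2 and 6}

The correction in part (3) cannot be avoided, since both alternatives occur.

\begin{corollary}\label{Counter}
Let $C^G=C^B=1$, $\beta>0$ and $s>1$. The profits $\left(\Pi^{GB},\Pi^{BB},\Pi^{BG},\Pi^{GG}\right)=(1,1+s,2+s,2+s)$ give Scenario 2, and the profits $(1,1,2,2+s)$ give Scenario 6. In both cases, the edge equilibria are saddles for $s<2$ and repellors for $s>2$.
\end{corollary}

These examples satisfy all the restrictions of the original paper: the parameters are positive, $\Pi^{GG}>\Pi^{GB}$, $\Pi^{BG}>\Pi^{BB}$, and $a=-s\ne0$.

The strict inequalities in part (3) agree with items (P17) and (P18) of the original lemma. The slip lies in passing from that lemma to the proposition, where the saddle conditions are not checked. It has no effect on which equilibria are stable. It does matter for the description of basin boundaries as stable manifolds of these edge equilibria, which is valid only when they are saddles.

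\subsection{Global dynamics in Scenarios 5 and 9}

The same lemma also confirms two global statements that \citet{RW2024} illustrate numerically.

\begin{corollary}\label{Global}
Assume \eqref{Ass}. In Scenario 9, every trajectory starting in $(0,1]^2$ converges to $\eta_{11}$. In Scenario 5, every trajectory starting in $[0,1)^2$ converges to $\eta_{00}$.
\end{corollary}

\section{Conclusions}\label{Conc}

The nine scenarios follow from the slopes of one firm's updating rule at its at most three fixed points. Under assumption \eqref{Ass}, adjustment costs make every mixed fixed point of this rule repelling, so the only equilibria that can be stable are those in which each firm uses one technology with certainty. Outside Scenarios 5 and 9, our stability results are local. They neither determine the basins of attraction nor exclude attractors other than equilibria.

\appendix

\section{General properties of model \eqref{Model}}\label{AppA}

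We write $\partial_1$ and $\partial_2$ for the derivatives with respect to the first and second argument. The first fraction in \eqref{Model} equals $1-(1-x)/(1-x+xq(y))$. Hence
\begin{equation}\label{Flow}
f(x,y)=x+x(1-x)\,h(x,y),\qquad h(x,y)=\frac{1}{x+(1-x)p(y)}-\frac{1}{1-x+xq(y)}.
\end{equation}
The two terms of $h$ account for switches to and from the green technology.

\begin{lemma}\label{Lem}
Assume \eqref{Ass} and fix $y\in[0,1]$.
\begin{itemize}
\item[(P1)] The map $f(\cdot,y)$ fixes $0$ and $1$, with slopes $1/p(y)$ and $1/q(y)$, respectively.
\item[(P2)] It has a fixed point in $(0,1)$ if and only if $d(y)\in M$. This fixed point is unique, it equals $\xi(y)$, and the slope there exceeds one.
\end{itemize}
\end{lemma}

\section{Technical results and proofs}\label{AppB}

\begin{proof}[Proof of Lemma \ref{Lem}]
By \eqref{Flow}, the points $0$ and $1$ are fixed, and
\[
\partial_1f=1+(1-2x)\,h+x(1-x)\,\partial_1h.
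\]
This equals $1+h(0,y)=1/p$ at $x=0$ and $1-h(1,y)=1/q$ at $x=1$, which proves (P1).

A point $x\in(0,1)$ is fixed exactly when the two denominators of $h$ agree, that is, when
\[
(1-x)(p-1)=x(q-1).
\]
This forces $p-1$ and $q-1$ to have the same sign or to vanish together. Since $pq=e^{\beta(C^G+C^B)}>1$, both must be positive, which means $d(y)\in M$. Conversely, if both are positive, the equation has the unique solution $\xi(y)\in(0,1)$. At this point $h=0$ and
\[
\partial_1h=\frac{p-1}{\left(x+(1-x)p\right)^2}+\frac{q-1}{\left(1-x+xq\right)^2}>0,
\]
so $\partial_1f>1$. This proves (P2).
\end{proof}

\medskip

\begin{proof}[Proof of Proposition \ref{Main}]
A point $(x,y)$ is an equilibrium if and only if $f(\cdot,y)$ fixes $x$ and $f(\cdot,x)$ fixes $y$. By \eqref{Flow}, the Jacobian matrix of $T$ is
\[
J(x,y)=\begin{bmatrix}\partial_1f(x,y) & x(1-x)\,\partial_2h(x,y)\\[2pt] y(1-y)\,\partial_2h(y,x) & \partial_1f(y,x)\end{bmatrix}.
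\]
At an inner equilibrium, both diagonal entries exceed one by (P2). The trace then exceeds two, so some eigenvalue has modulus above one and the equilibrium is unstable.

On the boundary, $J$ is triangular and its eigenvalues are its diagonal entries. Lemma \ref{Lem} therefore gives the complete list of boundary equilibria with their eigenvalues:
\begin{center}
\begin{tabular}{l|l|l}
equilibrium & exists & eigenvalues\\ \hline
$\eta_{00}$ & always & $1/p(0)$, \ $1/p(0)$\\
$\eta_{11}$ & always & $1/q(1)$, \ $1/q(1)$\\
$\eta_{10}$, $\eta_{01}$ & always & $1/q(0)$, \ $1/p(1)$\\
$(0,\eta^*)$, $(\eta^*,0)$ & iff $d(0)\in M$ & $1/p(\eta^*)$, \ $\partial_1f(\eta^*,0)>1$\\
$(1,\eta^+)$, $(\eta^+,1)$ & iff $d(1)\in M$ & $1/q(\eta^+)$, \ $\partial_1f(\eta^+,1)>1$
\end{tabular}
\end{center}
The eigenvalues at the vertices, and the second eigenvalue in the last two rows, are slopes of $T$ along invariant edges. When one of them exceeds one, the instability therefore occurs within $\mathcal D$. In particular, all edge equilibria are unstable. This proves (1).

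All eigenvalues in the list are positive. Moreover, $1/p(y)-1$ has the sign of $-C^G-d(y)$, and $1/q(y)-1$ has the sign of $d(y)-C^B$. Exclude ties as in (2). Then $\eta_{00}$ is a repellor if $d(0)\in L$ and a sink otherwise, while $\eta_{11}$ is a repellor if $d(1)\in H$ and a sink otherwise. The vertices $\eta_{10}$ and $\eta_{01}$ are sinks, saddles or repellors according as none, one or both of $d(0)\in H$ and $d(1)\in L$ hold. This gives the three vertex columns of (2).

The last two rows of the list give (3). They also show that the pair with $\eta^*$ consists of saddles whenever $d(\eta^*)>-C^G$, and the pair with $\eta^+$ whenever $d(\eta^+)<C^B$. Since $d$ is affine, an inequality of this kind that holds at $0$ and $1$ holds on all of $[0,1]$. Thus $d>-C^G$ throughout in Scenarios 1 and 4, and $d<C^B$ throughout in Scenarios 1 and 7. This completes (2).

Finally, $h(0,0)=1/p(0)-1$ and $h(1,1)=1-1/q(1)$ have opposite signs when $\eta_{00}$ and $\eta_{11}$ are both sinks or both repellors. This is the case in Scenarios 1, 2, 3, 6 and 8. By the intermediate value theorem, $h(\bar\eta,\bar\eta)=0$ for some $\bar\eta\in(0,1)$. The point $(\bar\eta,\bar\eta)$ is an equilibrium by \eqref{Flow}, and it is unstable by (1). This proves (4).
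\end{proof}

\medskip

\begin{proof}[Proof of Corollary \ref{Counter}]
In the first case, $d(y)=s(1-y)$, so $d(0)\in H$ and $d(1)\in M$. Since $p(1)=q(1)$, we have $\eta^+=1/2$ and $d(\eta^+)=s/2$. In the second case, $d(y)=-sy$, so $d(0)\in M$ and $d(1)\in L$. Since $p(0)=q(0)$, we have $\eta^*=1/2$ and $d(\eta^*)=-s/2$. Proposition \ref{Main}-(3) gives both claims.
\end{proof}

\medskip

\begin{proof}[Proof of Corollary \ref{Global}]
In Scenario 9, $d(y)\in L$ for all $y\in[0,1]$, so $p<1<q$ and $h\geq0$ on $\mathcal D$. By \eqref{Flow}, both coordinates of a trajectory are nondecreasing, so it converges to an equilibrium. By (P2), this equilibrium is a vertex. It must be $\eta_{11}$ if both initial coordinates are positive. In Scenario 5, $q<1<p$ and $h\le0$, and the same argument applies with nonincreasing coordinates.
\end{proof}

\end{document}
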